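# An extinction rule for the learning of Wasserstein geometric flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The external potential and the interaction kernel of a Wasserstein flow on the torus can be recovered from one density trajectory exactly when no nonzero Fourier mode of the density is frozen in time. We determine which modes freeze. For radial kernels, glide reflections and screw motions of the data freeze modes just as translations do, following the extinction rule of crystallography. We prove the converse: for every smooth positive initial density, every external potential, and almost every radial kernel, each frozen mode of the gradient flow is a systematic absence of the symmetry group of the initial density. For flows without external potential that relax to the uniform density, one explicit arithmetic condition on the kernel gives this conclusion for all initial densities at once. For almost every even kernel, translations are the only obstruction, for both gradient and Hamiltonian flows. In all these cases the external potential is identifiable up to a constant.

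## 1 Introduction

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ carry its normalized Haar measure. An internal energy $U$, an external potential $V$, and an even interaction kernel $W$ define the *energy functional*
$$\mathcal F(\rho)=\int U(\rho)+\int V\rho+\frac12\int (W*\rho)\rho .$$
Writing $\Delta_\rho=\nabla\cdot(\rho\nabla)$, this functional generates the *Wasserstein gradient flow*
$$\partial_t\rho=\Delta_\rho\big(U'(\rho)+V+W*\rho\big),\tag{1.1}$$
and the *Wasserstein Hamiltonian flow* [5]
$$\partial_t\rho=-\Delta_\rho\Phi,\qquad \partial_t\Phi=-\tfrac12|\nabla\Phi|^2-U'(\rho)-V-W*\rho .\tag{1.2}$$

Hu, Ortega, and Yin [10] learn $(V,W)$ from one trajectory $(\rho_t)_{t\in[0,T]}$ of either flow, with $U$ known. The ambiguity of this inverse problem is the null space
$$\mathcal N_\rho=\{(\phi,\psi):\ \Delta_{\rho_t}(\phi+\psi*\rho_t)=0\text{ for all }t\in[0,T]\}.$$
They show [10, Section 3.3] that $\mathcal N_\rho$ contains only constants if and only if the set of *frozen modes*
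$$\mathcal Z_\rho=\{k\in\mathbb Z^d\setminus\{0\}:\ \widehat\rho_t(k)=\widehat\rho_0(k)\text{ for all }t\in[0,T]\}$$
is empty. This criterion consists of infinitely many conditions on the solution of a nonlinear equation, and they note that their computations cannot verify it. We ask which modes actually freeze, and whether they can be read off the initial density.

The nonstationary, non-identifiable trajectories in [10] are invariant under half-period translations. There are other obstructions. The density
$$\rho_0=1+\tfrac14\cos x_1\cos x_2+\tfrac14\sin 2x_1\sin x_2\tag{1.3}$$
has no translation symmetry on $\mathbb T^2$. Nevertheless, for $V=0$ and every radial kernel, the interaction $\psi=\cos x_1+\cos x_2$ is invisible along the flow. The cause is a pair of glide reflections, which suppress Fourier modes as they suppress peaks in the diffraction pattern of a crystal. We denote by $\mathcal A(\rho_0)$ the set of modes suppressed by the symmetries of $\rho_0$ (Definition 2.2). Our main result is that, for generic kernels, nothing else freezes a mode.

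**Main results and structure of the paper.**

1. In Section 2, we introduce the classes of kernels, which include the radial and the even ones, and show that symmetries of the data freeze modes.

2. In Section 3, we take $V=0$ and a linearly stable kernel whose Fourier coefficients, apart from the equalities imposed by its class, are algebraically independent. We prove that
$$\mathcal Z_\rho=\mathcal A(\rho_0)$$
for *every* gradient trajectory that converges to the uniform density (Theorem 3.6). For the quadratic internal energy used in [10], all trajectories converge. Thus, if one Fourier coefficient is constant on an arbitrarily short time interval, the whole solution has a nontrivial Euclidean symmetry.

3. In Section 4, we remove the stability and convergence assumptions. For every $U$, $V$, and $\rho_0$, almost every kernel satisfies $\mathcal Z_\rho\subset\mathcal A(\rho_0)$, with equality when $V$ has the symmetries of $\rho_0$ (Theorem 4.2). We prove the same for Hamiltonian flows with even kernels (Theorem 4.3), and then compute $\mathcal N_\rho$ (Corollary 4.4).

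**Related work.** Identifiability from a mean-field trajectory is characterized in [7, 10, 13] through objects that depend on the solution. Nickl, Pavliotis, and Ray [17] obtain stable recovery of $W$ by assuming a polynomial lower bound on every $|\widehat\rho_0(k)|$; see also [4]. Laurindo Monteiro and Oliveira [14] assume that no Fourier coefficient of the density vanishes at a given time, and leave open when this holds. Our results are qualitative, but they allow arbitrarily many initial coefficients to vanish and give a necessary and sufficient condition.

For diffusions without interaction, identifiability is known for nonstationary gradient dynamics [9] and for comeager sets of initial densities [19]. Closest in spirit are [8], where symmetries of the initial law are the obstruction for linear stochastic differential equations, and [11], which studies what one observed component reveals about a generic finite network.

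That symmetries force Fourier coefficients to vanish is classical [3, 16]. To our knowledge, the dynamical converse is new. Its proof borrows the asymptotic expansions of Foias and Saut [6], Dirichlet quotients [1], Angenent's parameter trick [2], and Dedekind's argument for the independence of characters. In Section 4 we use a nonlocal approximation of the porous medium equation, as in [15], controlled by a modulated energy in the style of [18].

## 2 Wasserstein flows and their symmetries

### 2.1 Kernels and solutions

Throughout, $U$ is real-analytic on $(0,\infty)$ with $U''>0$. The functions $V$ and $\Phi_0$ are smooth, and $\rho_0$ is a smooth positive probability density. The *spectrum* of a function is the support of its Fourier transform.

We fix a group $\Gamma$, which is either $O(d)$ or a finite subgroup of $O(d)$ containing $-\mathrm{Id}$. The *shell* of $l\in\mathbb Z^d\setminus\{0\}$ is $[l]=\Gamma l\cap\mathbb Z^d$. For $r=[l]$ and $n\ge1$, we put $|r|=|l|$ and $nr=[nl]$.

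Let $\mathcal W$ be the space of smooth, real, zero-mean kernels whose Fourier transform takes a constant value $w_r$ on each shell $r$. For $\Gamma=\{\pm\mathrm{Id}\}$ these are the *even* kernels. For $\Gamma=O(d)$ we call them *radial*; up to constants, they include the periodizations of radial Schwartz functions. Let $X\subset C^3$ be the closure of $\mathcal W$ in $H^{d+4}$.

A property holds for *almost every* kernel if it holds almost surely under every law on $\mathcal W$ for which the $w_r$ are independent and absolutely continuous. Gaussian laws with independent nondegenerate coefficients are examples.

With the pressure $P(\rho)=\rho U'(\rho)-U(\rho)$, equation (1.1) reads
$$\partial_t\rho=\Delta P(\rho)+\Delta_\rho(V+W*\rho).$$
We use the following consequences of the maximum principle and of quasilinear parabolic theory [12]. For $W\in X$ there is a unique global smooth solution $\rho^W$, and
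$$e^{-M(t)}\min\rho_0\le\rho_t^W\le e^{M(t)}\max\rho_0,\qquad M(t)=\int_0^t\|\Delta(V+W*\rho^W_s)\|_\infty\,ds .\tag{2.1}$$
Moreover, a solution whose values stay in a compact subset of $(0,\infty)$ is bounded in every $C^m$, uniformly in time.

The next lemma is proved in Appendix A.1.

**Lemma 2.1.**

*(i) The map $(t,W)\mapsto\widehat{\rho^W_t}(k)$ is real-analytic on $(0,\infty)\times X$.*

*(ii) A real-analytic function on $X$ that is not identically zero is nonzero at almost every kernel.*

In particular, for gradient flows $\mathcal Z_\rho$ does not depend on $T$.

### 2.2 Systematic absences

**Definition 2.2 (Systematic absences).** Regard a function $f$ on $\mathbb T^d$ as a periodic function on $\mathbb R^d$. A *symmetry* of $f$ is a pair $(R,a)\in\Gamma\times\mathbb R^d$ with $f(Rx+a)=f(x)$ for all $x$. We set
$$\mathcal A(f)=\{k\in\mathbb Z^d:\ Rk=k\text{ and }e^{ik\cdot a}\ne1\text{ for some symmetry }(R,a)\text{ of }f\}.$$
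For several functions, $\mathcal A(f_1,\dots,f_m)$ is defined using their common symmetries.

We do not require $R$ to preserve $\mathbb Z^d$. The function $\tilde f(x)=f(Rx+a)$ has Fourier coefficients
$$\widehat{\tilde f}(R^\top l)=e^{il\cdot a}\widehat f(l),\tag{2.2}$$
so $\widehat f$ vanishes on $\mathcal A(f)$. For $\Gamma=\{\pm\mathrm{Id}\}$ only translations contribute, and $\mathcal A(f)$ is the complement of the group generated by the spectrum of $f$.

**Proposition 2.3.** *Let $W\in\mathcal W$. Then $\mathcal A(\rho_0,V)\subset\mathcal Z_\rho$ for (1.1), and $\mathcal A(\rho_0,\Phi_0,V)\subset\mathcal Z_\rho$ for smooth positive solutions of (1.2).*

*Proof.* Smooth positive solutions are unique in both cases. For (1.2), this is because the system for $(\rho,\nabla\Phi)$ is symmetrizable hyperbolic.

Let $\Lambda$ be the group generated by the spectra of the data. A function has spectrum in $\Lambda$ exactly when it is invariant under the translations in
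$$\Lambda^\perp=\{a:\ e^{il\cdot a}=1\text{ for all }l\in\Lambda\}.$$
By uniqueness, the solution has spectrum in $\Lambda$.

A common symmetry $(R,a)$ satisfies $R\Lambda=\Lambda$. On functions with spectrum in $\Lambda$, the map $f\mapsto\tilde f$ commutes with convolution by $W$, by (2.2). It therefore maps the solution to a solution with the same data. Hence $(R,a)$ is a symmetry of every $\rho_t$. ∎

**Example 2.4 (Glide reflections).** Let $\Gamma=O(2)$ and let $\rho_0$ be given by (1.3). Its nonzero frequencies are $(\pm1,\pm1)$ and $(\pm2,\pm1)$. They generate $\mathbb Z^2$, and only diagonal orthogonal matrices preserve them. Modulo $2\pi\mathbb Z^2$, the symmetries are $x\mapsto\pm x$ and the two glide reflections
$$x\mapsto(x_1+\pi,\ \pi-x_2),\qquad x\mapsto(\pi-x_1,\ x_2+\pi).$$
Hence $\mathcal A(\rho_0)=\{(j,0),(0,j): j\text{ odd}\}$. This set contains the whole shell $|k|=1$, so the ambiguity persists even if the kernel is known to be radial.

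**Example 2.5 (Genericity is needed).** Let $U=\rho\log\rho$ and $V=0$, and let $Z=-Z$ be any subset of $\mathbb Z^d\setminus\{0\}$. Take $\rho_0$ with spectrum $\mathbb Z^d\setminus Z$ and $W$ with spectrum in $Z$. Then the heat flow of $\rho_0$ solves (1.1), and $\mathcal Z_\rho=Z$.

## 3 The extinction rule for relaxing gradient flows

In this section $V=0$. Write $P(1+u)=P(1)+\sum_{m\ge1}p_mu^m$, and let $\mathbb K=\mathbb Q(p_1,p_2,\dots)$. The linearization of (1.1) at $\rho=1$ has decay rates
$$\lambda_r=|r|^2(p_1+w_r).$$
We assume that $W\in\mathcal W$ satisfies the following hypothesis.

**(H)** *Every $\lambda_r$ is positive, and the numbers $w_r$, one for each shell, are algebraically independent over $\mathbb K$.*

The $\lambda_r$ are then algebraically independent as well. We call a solution *relaxing* if $\rho_t\to1$ uniformly as $t\to\infty$. The following lemma is proved in Appendix A.2.

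**Lemma 3.1.** *Assume (H) and let $\kappa>0$. Every solution is relaxing if $U=\kappa\rho^2/2$, or if $U=\kappa\rho\log\rho$ and all $w_r\ge0$.*

### 3.1 Asymptotic amplitudes

Let $\alpha=(\alpha_r)$ range over the nonzero, finitely supported multi-indices on the set of shells. We write $|\alpha|=\sum\alpha_r$ and $\alpha\cdot\lambda=\sum\alpha_r\lambda_r$, and denote the unit multi-indices by $e_r$. By (H), the exponents $\alpha\cdot\lambda$ are pairwise distinct. Only finitely many of them lie below any given bound.

Given amplitudes $\xi:\mathbb Z^d\setminus\{0\}\to\mathbb C$, set $u_{e_r}(l)=\xi(l)\mathbf 1_{l\in r}$. For $|\alpha|\ge2$ and $l\ne0$, define $u_\alpha(l)$ by
$$(\lambda_{[l]}-\alpha\cdot\lambda)\,u_\alpha(l)=-\sum_{\substack{\beta+\gamma=\alpha\\ y+y'=l}}(l\cdot y)\,w_{[y]}\,u_\beta(y)u_\gamma(y')-|l|^2\sum_{m\ge2}p_m\sum_{\substack{\beta_1+\dots+\beta_m=\alpha\\ y_1+\dots+y_m=l}}\ \prod_{i=1}^m u_{\beta_i}(y_i).\tag{3.1}$$
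All multi-indices and frequencies in these sums are nonzero. By induction, $u_\alpha$ is supported on sums that contain $\alpha_r$ vectors from each shell $r$, so the sums are finite.

The next lemma is proved in Appendix A.3.

**Lemma 3.2 (Asymptotic amplitudes).** *Every relaxing solution has unique amplitudes $\xi$, satisfying $\xi(-l)=\overline{\xi(l)}$, for which the asymptotic expansions*
$$\widehat\rho_t(l)\sim\sum_\alpha u_\alpha(l)\,e^{-(\alpha\cdot\lambda)t},\qquad t\to\infty,\quad l\neq0,$$
*hold. Two relaxing solutions with the same amplitudes coincide.*

We first compute the harmonics of a single frequency.

**Lemma 3.3 (Pure harmonics).** *There are nonzero numbers $c_{r,n}\in\mathbb K(\lambda_r,\lambda_{2r},\dots,\lambda_{nr})$ such that, for $l\in nr$,*
$$u_{ne_r}(l)=\begin{cases}c_{r,n}\,\xi(s)^n&\text{if }l=ns\text{ with }s\in r,\\0&\text{otherwise.}\end{cases}$$
*They are given by $c_{r,1}=1$ and, for $n\geq2$, by $(\lambda_{nr}-n\lambda_r)c_{r,n}=b_{r,n}$, where*
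$$b_{r,n}=-|r|^2\Big(n\sum_{j=1}^{n-1}j\,w_{jr}\,c_{r,j}c_{r,n-j}+n^2\sum_{m\ge2}p_m\sum_{j_1+\dots+j_m=n}c_{r,j_1}\cdots c_{r,j_m}\Big).\tag{3.2}$$

*Proof.* A sum of $n$ vectors of length $|r|$ has length $n|r|$ only if the vectors are equal. Hence (3.1) reduces to (3.2), and it remains to show that $b_{r,n}\ne0$.

We have $b_{r,2}=-|r|^2(2w_r+4p_2)\neq0$. For $n\ge3$, hypothesis (H) lets us view $b_{r,n}$ as a rational function of $\lambda_{(n-1)r}$. The terms that involve this variable are
$$-|r|^2c_{r,n-1}\big(n(n-1)w_{(n-1)r}+nw_r+2n^2p_2\big).$$
The residue at $\lambda_{(n-1)r}=(n-1)\lambda_r$ is therefore
$$-b_{r,n-1}\big(2n\lambda_r+n^2|r|^2(2p_2-p_1)\big),$$
which is nonzero by induction. ∎

### 3.2 Long representations of a frequency

The coefficient $u_\alpha(k)$ is a sum over many representations of $k$, and these may cancel. We now choose representations that can cancel only against their images under isometries.

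Let $S=-S$ be a subset of $\mathbb Z^d\setminus\{0\}$ with $q$ elements, $4\le q<\infty$, and let $E$ be its real span. Let $k\ne0$ belong to the group generated by $S$. Define the finite group
$$G=\{R|_E:\ R\in\Gamma,\ RS=S,\ Rk=k\}.$$
Enumerate $S=\{s_1,\dots,s_q\}$ so that $s_3=-s_1$. Extend this list to length $N=3q$ by $s_{i+q}=s_i$, and set
$$\mathcal M=\Big\{n\in\mathbb Z^N:\sum n_is_i=k\Big\},\qquad \mathcal M_0=\Big\{n\in\mathbb Z^N:\sum n_is_i=0\Big\}.$$
For $n\in\mathcal M$, put $I_j=\{1,\dots,j\}$ and $l_j=\sum_{i\le j}n_is_i$.

Fix a finite set $\mathcal L\subset[0,\infty)$ containing $0$. We call $n\in\mathcal M$ *admissible* if the following five conditions hold.

- **(a)** We have $2\le n_i<2n_{i'}$ for all $i,i'$.
- **(b)** The vectors $n_is_i$ $(1\le i\le N)$ and $l_j$ $(2\le j<N)$ have pairwise distinct lengths, none of which is in $\mathcal L$.
- **(c)** For every $j$ and every subset $J\ne I_j$ of $I_N$, we have $\sum_{i\in J}n_i\ne\sum_{i\in I_j}n_i$.
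- **(d)** If $s'\in S^N$ satisfies $\sum_i n_is_i'=k$ and $\sum_{i\le q}n_is'_i\in\Gamma l_q$, then there is $g\in G$ with $s'_i=gs_i$ for all $i$.
- **(e)** For $2\le j\le N$,
$$\omega_j:=\frac{l_j\cdot l_{j-1}}{|l_{j-1}|^2}\sum_{i<j}n_i+\frac{l_j\cdot s_j}{|s_j|^2}\ne0 .$$

Admissible points are plentiful, as we prove in Appendix A.4.

**Lemma 3.4.** *For every finite $D\subset\mathcal M_0$, there is $n\in\mathcal M$ such that all points of $n+D$ are admissible.*

### 3.3 From a frozen mode to a symmetry

The next proposition is the central step. Its amplitudes are arbitrary, and may in particular depend on the kernel.

**Proposition 3.5.** *Let $\xi(-l)=\overline{\xi(l)}$ for all $l$. Let $F$ be a finite set of shells, let $S$ be the set of frequencies in these shells at which $\xi\neq0$, and let $\Lambda$ be the group generated by $S$. Suppose that $k\in\Lambda\setminus\{0\}$ and that $u_\alpha(k)=0$ for every $\alpha$ supported on $F$. Then there are $R\in\Gamma$ and $a\in\mathbb R^d$ such that*
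$$RS=S,\qquad \xi(Rs)=e^{is\cdot a}\xi(s)\quad(s\in S),\qquad Rk=k,\qquad e^{ik\cdot a}\ne1 .$$

*Proof.* All multi-indices in this proof are supported on $F$. Lemma 3.3 rules out $S=\{\pm s\}$, so the setting of Section 3.2 applies. We write $r_i=[s_i]$.

**Step 1: all but finitely many decay rates are free variables.** For a finite set of shells $F'\supset F\cup\{[k]\}$, consider the field
$$\mathbb L=\mathbb K\big(\xi(s),\lambda_r:\ s\in S,\ r\in F'\big).$$
Its transcendence degree over $\mathbb K(\lambda_r:r\in F')$ is finite and does not increase with $F'$. Choose $F'$ to minimize it. By additivity of transcendence degrees, the $\lambda_r$ with $r\notin F'$ are algebraically independent over $\mathbb L$.

Thus $\mathbb F=\mathbb L(\lambda_r:r\notin F')$ is a field of rational functions, and it contains every $u_\alpha(l)$. The hypothesis $u_\alpha(k)=0$ is an identity in this field. Take $\mathcal L=\{0\}\cup\{|r|:r\in F'\}$ and fix an admissible $n$.

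**Step 2: we make the harmonics $n_is_i$ resonant.** By (b), the shells $n_ir_i$ are distinct and lie outside $F'$. Put $z_i=\lambda_{n_ir_i}$, and write $\mathbb F=\mathbb F_0(z_1,\dots,z_N)$, where $\mathbb F_0$ is generated over $\mathbb L$ by the remaining variables. We have
$$z_i=n_i\lambda_{r_i}+b_{r_i,n_i}/c_{r_i,n_i},\tag{3.3}$$
and $b_{r_i,n_i}$ involves only shells shorter than $n_ir_i$. By induction on length, the $N$ elements $c_{r_i,n_i}$ generate $\mathbb F$ over $\mathbb F_0$. They are therefore algebraically independent over $\mathbb F_0$, and the substitution
$$c_{r_i,n_i}=\varepsilon^{-n_i}\tau_i$$
embeds $\mathbb F$ in $\mathbb F_0(\tau_1,\dots,\tau_N)(\varepsilon)$. Let $\mathcal O$ be the ring of elements of this last field that are regular at $\varepsilon=0$.

We claim that, for $r\in F$ and $j\le\max n_i$,
$$z_i-n_i\lambda_{r_i}\in\varepsilon\mathcal O,\qquad \varepsilon^jc_{r,j}\in\mathcal O,\qquad\text{and}\qquad\varepsilon^jc_{r,j}\in\varepsilon\mathcal O\ \text{ if }j<\min n_i.\tag{3.4}$$
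We use induction on the lengths of the shells $n_ir_i$ and $jr$. Suppose that (3.4) holds below a given length, and consider the pairs $(r,j)$ with $j\ge2$ and $jr$ of that length. Every monomial of $b_{r,j}$ in (3.2) has a factor $c_{r,j'}$ with $j'\le j/2<\min n_i$, by (a). Hence $\varepsilon^jb_{r,j}\in\varepsilon\mathcal O$, and (3.3) gives the first assertion at this length.

Next, $\varepsilon^jc_{r,j}$ equals $\varepsilon$ if $j=1$, and equals $\tau_i$ if $(r,j)=(r_i,n_i)$. In all other cases $\lambda_{jr}-j\lambda_r$ is a unit of $\mathcal O$, so $\varepsilon^jc_{r,j}\in\varepsilon\mathcal O$. This proves (3.4).

**Step 3: we set $\varepsilon=0$.** By (3.4), all $\lambda_r$ and $w_r$ lie in $\mathcal O$. Denote their values at $\varepsilon=0$ by $\lambda_r^0,w_r^0\in\mathbb F_0$. Then $\lambda^0_{n_ir_i}=n_i\lambda_{r_i}$, and the other rates are unchanged.

The factor $\lambda_{[l]}-\alpha\cdot\lambda$ in (3.1) is thus a unit of $\mathcal O$, unless $l\in n_ir_i$ and $\alpha=n_ie_{r_i}$ for some $i$. In that case Lemma 3.3 shows that $\varepsilon^{n_i}u_\alpha(l)$ equals $\tau_i\xi(s)^{n_i}$ if $l=n_is$ with $s\in r_i$, and vanishes otherwise.

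The rescaled coefficients $\varepsilon^{|\alpha|}u_\alpha(l)$ also satisfy (3.1). By induction on $|\alpha|$, they lie in $\mathcal O$ and their values at $\varepsilon=0$ lie in $\mathbb F_0[\tau]$. The same induction shows that a monomial $\prod\tau_i^{m_i}$ can occur only for $\alpha=\sum m_in_ie_{r_i}$.

For nonempty $J\subset I_N$, let $v_J(l)$ be the coefficient of $\prod_{i\in J}\tau_i$, and let $\mu_J=\sum_{i\in J}n_i\lambda_{r_i}$. Then $v_{\{i\}}(n_is)=\xi(s)^{n_i}$ for $s\in r_i$, and $v_{\{i\}}$ vanishes elsewhere. For $|J|\ge2$,
$$(\lambda^0_{[l]}-\mu_J)\,v_J(l)=-\sum_{\substack{J_1\sqcup J_2=J\\y+y'=l}}(l\cdot y)\,w^0_{[y]}\,v_{J_1}(y)v_{J_2}(y')-|l|^2\sum_{m\ge2}p_m\sum_{\substack{J_1\sqcup\dots\sqcup J_m=J\\y_1+\dots+y_m=l}}\ \prod_{i=1}^mv_{J_i}(y_i),\tag{3.5}$$
where the partitions are ordered. By hypothesis, $v_{I_N}(k)=0$.

**Step 4: we take a multiple residue.** Iterating (3.5) writes $v_{I_N}(k)$ as a finite sum. Each term is indexed by an ordered rooted tree with leaves $1,\dots,N$, together with frequencies $s_i'\in S\cap r_i$ such that $\sum n_is_i'=k$. Its numerator is $\prod\xi(s_i')^{n_i}$ times a polynomial in the $w^0_r$. Its denominator has one factor
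$$\lambda^0_{[l'_J]}-\mu_J,\qquad l'_J=\sum_{i\in J}n_is_i',$$
for each internal vertex, where $J$ is the set of leaves below that vertex.

By (b), the rates $x_j=\lambda_{[l_j]}$, $2\le j<N$, are distinct free variables of $\mathbb F_0$. We multiply the identity $v_{I_N}(k)=0$ by $\prod_j(x_j-\mu_{I_j})$ and then substitute $x_j=\mu_{I_j}$ for all $j$.

A factor of a denominator vanishes under this substitution only if $l_J'\in[l_j]$ and $\mu_J=\mu_{I_j}$ for some $j$. By (H) and (c), the latter equality forces $J=I_j$. Each pole is therefore simple, and a term survives only if its tree contains all the vertices $I_2\subset\dots\subset I_N$, with $l'_{I_j}\in[l_j]$. Such a tree attaches the leaves one at a time, and (d) gives $s_i'=gs_i$ for some $g\in G$.

Conversely, every $g\in G$ produces these poles. All $g\in G$ give the same coefficient, because they preserve shells and inner products. Summing over the two orderings at each vertex, we obtain
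$$\frac{\prod_{j=2}^N(-B_j)}{\lambda_{[k]}-\mu_{I_N}}\ \sum_{g\in G}\prod_{i=1}^N\xi(gs_i)^{n_i}=0,$$
where
$$B_j=\frac{l_j\cdot l_{j-1}}{|l_{j-1}|^2}\,\mu_{I_{j-1}}+\frac{l_j\cdot s_j}{|s_j|^2}\,\lambda_{r_j}+(2p_2-p_1)|l_j|^2 .$$
This is an affine function of $(\lambda_r)_{r\in F}$ over $\mathbb K$ whose linear coefficients add up to $\omega_j$. Hence $B_j\neq0$, by (e) and (H). We conclude that, for every admissible $n$,
$$\sum_{g\in G}\chi_g(n)=0,\qquad\text{where}\quad\chi_g(n)=\prod_{i=1}^N\Big(\frac{\xi(gs_i)}{\xi(s_i)}\Big)^{n_i}.\tag{3.6}$$

**Step 5: we separate the characters.** Each $\chi_g$ is a homomorphism $\mathbb Z^N\to\mathbb C^*$. Let $G_0$ be the set of $g$ for which $\chi_g$ is trivial on $\mathcal M_0$. For each $g\notin G_0$, choose $h_g\in\mathcal M_0$ with $\chi_g(h_g)\ne1$.

Apply to (3.6) the difference operators
$$f\mapsto f(\cdot+h_g)-\chi_g(h_g)f,\qquad g\notin G_0 .$$
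Their product annihilates $\chi_g$ for $g\notin G_0$, and it multiplies each remaining character by the nonzero number $\prod_{g\notin G_0}(1-\chi_g(h_g))$. By Lemma 3.4, there is $n$ for which all the shifted arguments are admissible. For this $n$,
$$\sum_{g\in G_0}\chi_g(n)=0 .$$

For $g\in G_0$, the homomorphism $\chi_g$ descends to $\mathbb Z^N/\mathcal M_0\cong\Lambda$, where it satisfies $\xi(gs)=\chi_g(s)\xi(s)$ for $s\in S$. It has modulus one, since $|\chi_g(s)|^2=\chi_g(s)\chi_g(-s)=1$. Thus $\chi_g(l)=e^{il\cdot a_g}$ for some $a_g\in\mathbb R^d$, and
$$\sum_{g\in G_0}e^{ik\cdot a_g}=0 .$$
The identity belongs to $G_0$, so the sum is nonempty and one of its terms differs from $1$. The corresponding $g$ and $a_g$ give the conclusion. ∎

**Theorem 3.6 (Extinction rule for all initial densities).** *Let $V=0$ and assume (H). Every relaxing solution of (1.1) satisfies $\mathcal Z_\rho=\mathcal A(\rho_0)$, for every $T>0$.*

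*Proof.* One inclusion is Proposition 2.3. Let $k\in\mathcal Z_\rho$. By Lemma 2.1(i) and relaxation, $\widehat\rho_t(k)=0$ for all $t\ge0$. The exponents in Lemma 3.2 are distinct, so $u_\alpha(k)=0$ for all $\alpha$.

Let $\Lambda$ be the group generated by the support of $\xi$. Translations in $\Lambda^\perp$ preserve the amplitudes, so they preserve the solution by Lemma 3.2. Thus $\rho_t$ has spectrum in $\Lambda$. If $k\notin\Lambda$, one of these translations shows that $k\in\mathcal A(\rho_0)$.

Suppose that $k\in\Lambda$. Apply Proposition 3.5 to finite sets $F_1\subset F_2\subset\cdots$ that exhaust the shells, where the set $S_1$ associated with $F_1$ already generates $\Lambda$. We obtain pairs $(R_j,a_j)$. The permutation of $S_1$ induced by $R_j$ determines both $R_j|_\Lambda$ and the character $l\mapsto e^{il\cdot a_j}$ of $\Lambda$. There are finitely many permutations, so a single pair $(R,a)$ serves for infinitely many $j$, and hence for all $j$.

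We have $R\Lambda=\Lambda$. As in the proof of Proposition 2.3, $\rho_t(R^\top x+a)$ is a relaxing solution on $\mathbb T^d$. By (2.2) its amplitudes are $\xi$, so it equals $\rho_t$. Since $R^\top k=k$ and $e^{ik\cdot a}\ne1$, we conclude that $k\in\mathcal A(\rho_0)$. ∎

**Example 3.7 (An explicit kernel).** Let $\pi_n$ be the $n$-th prime, and let $\widehat W(k)=\exp(-\sqrt{\pi_{|k|^2}})$ for $k\neq0$. This kernel is smooth and radial. The square roots of the primes are linearly independent over $\mathbb Q$, so the Lindemann–Weierstrass theorem gives (H) for both energies in Lemma 3.1, whenever $\kappa$ is algebraic. For these models, $\mathcal Z_\rho=\mathcal A(\rho_0)$ for every initial density.

## 4 Identifiability for almost every kernel

### 4.1 Wasserstein gradient flows

We now allow an external potential and interactions of any sign and size. The link with Section 3 is that a strong short-range repulsion dominates both $U$ and $V$. The following lemma is proved in Appendix A.5.

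**Lemma 4.1.** *Let $W_1\in\mathcal W$, and let $\bar\rho$ solve $\partial_t\bar\rho=\Delta_{\bar\rho}(\bar\rho+W_1*\bar\rho)$ with initial density $\rho_0$. There are $W^{(j)}\in X$ and $\sigma_j\ge1$ such that the solutions of (1.1) satisfy*
$$\widehat{\rho^{W^{(j)}}_{t/\sigma_j}}(k)\longrightarrow\widehat{\bar\rho_t}(k)\qquad\text{for all }t\in[0,1]\text{ and }k\in\mathbb Z^d .$$

**Theorem 4.2 (Extinction rule for gradient flows).** *Fix $U$, $V$, and $\rho_0$. For almost every $W\in\mathcal W$ and every $T>0$, the solution of (1.1) satisfies*
$$\mathcal A(\rho_0,V)\subset\mathcal Z_\rho\subset\mathcal A(\rho_0).$$
*In particular, $\mathcal Z_\rho=\mathcal A(\rho_0)$ if $V$ is invariant under the symmetries of $\rho_0$.*

*Proof.* The first inclusion is Proposition 2.3. Fix a nonzero $k\notin\mathcal A(\rho_0)$. Choose $W_1\in\mathcal W$ with positive coefficients that are algebraically independent over $\mathbb Q$. By Lemma 3.1 and Theorem 3.6, applied with the internal energy $\rho^2/2$, the coefficient $\widehat{\bar\rho_t}(k)$ is not constant on $[0,1]$.

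Lemma 4.1 then yields $t_0>0$ such that the analytic function
$$W\mapsto\big|\widehat{\rho^W_{t_0}}(k)-\widehat\rho_0(k)\big|^2$$
does not vanish identically on $X$. By Lemma 2.1(ii), it is nonzero at almost every kernel. For these kernels, Lemma 2.1(i) gives $k\notin\mathcal Z_\rho$ for every $T$. There are only countably many $k$, so the theorem follows. ∎

### 4.2 Wasserstein Hamiltonian flows

Hamiltonian flows do not relax, so we argue with Taylor coefficients at $t=0$.

**Theorem 4.3 (Extinction rule for Hamiltonian flows).** *Let $\Gamma=\{\pm\mathrm{Id}\}$, and fix $U$, $V$, $\rho_0$, and $\Phi_0$. Let $\Lambda$ be the group generated by the spectrum of $\rho_0$. For almost every even kernel, every smooth positive solution of (1.2) on an interval $[0,T]$ satisfies*
$$\mathcal Z_\rho\subset\mathbb Z^d\setminus\Lambda=\mathcal A(\rho_0).$$
*Equality holds if $V$ and $\Phi_0$ have spectrum in $\Lambda$.*

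*Proof.* The system (1.2) determines the Taylor coefficients of $(\rho,\Phi)$ at $t=0$ as continuous polynomials in $W\in X$. Call $k\ne0$ *present* if some Taylor coefficient of $\widehat\rho_t(k)$ is a nonzero polynomial, and *moving* if this holds for a coefficient of positive order. By Lemma 2.1(ii) and Proposition 2.3, it suffices to show that every nonzero $k\in\Lambda$ is moving.

We first prove a propagation rule:
$$l\text{ present},\quad k\cdot l\ne0,\quad|\widehat\rho_0(k-l)|\ne|\widehat\rho_0(k+l)|\quad\Longrightarrow\quad k\text{ moving}.\tag{4.1}$$
Choose $W$ for which $\widehat\rho_t(l)=ct^\nu+O(t^{\nu+1})$ with $c\ne0$, and put $\psi=ce^{il\cdot x}+\bar ce^{-il\cdot x}$. Differentiate the formal solution with respect to $W$ in the direction $2\cos(l\cdot x)$. The linearized system has zero initial data, and its second equation has the source $-t^\nu\psi+O(t^{\nu+1})$. Hence
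$$\delta\Phi=-\frac{t^{\nu+1}}{\nu+1}\psi+O(t^{\nu+2}),\qquad\delta\rho=\frac{t^{\nu+2}}{(\nu+1)(\nu+2)}\Delta_{\rho_0}\psi+O(t^{\nu+3}).$$
The rule follows because
$$\widehat{\Delta_{\rho_0}\psi}(k)=-(k\cdot l)\big(c\,\widehat\rho_0(k-l)-\bar c\,\widehat\rho_0(k+l)\big)\neq0 .$$

Let $S$ be the spectrum of $\rho_0$ with $0$ removed. If $k\in S$, apply (4.1) with $l=k$, using $|\widehat\rho_0(2k)|<1=\widehat\rho_0(0)$.

Otherwise, write $k=s_1+\dots+s_n$ with $s_i\in S$ and $n$ minimal. Among these representations, maximize $\prod|\widehat\rho_0(s_i)|$. Since $\widehat\rho_0$ is bounded by $1$ and tends to zero, the maximum is attained by finitely many representations. Among those, maximize $\sum|s_i|^2$.

By minimality, no nonempty subsum vanishes. If $l=\sum_{i\in J}s_i$ and $|J|\geq2$, then
$$\sum_{i\in J}l\cdot(l-s_i)=(|J|-1)|l|^2>0 .$$
Removing one term at a time, we can therefore order the $s_i$ so that their partial sums satisfy $l_j\cdot l_{j-1}>0$ for $2\le j\le n$.

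Put $s^*=l_j+l_{j-1}$, so that $|s^*|>|s_j|$. If $|\widehat\rho_0(s^*)|=|\widehat\rho_0(s_j)|$, then
$$k=-s_1-\dots-s_{j-1}+s^*+s_{j+1}+\dots+s_n$$
is a representation with the same length, the same product, and a larger sum of squares. This is impossible. Hence (4.1) applies successively to the pairs $(l_{j-1},l_j)$, starting from $l_1\in S$, and $k=l_n$ is moving. ∎

### 4.3 The null space of the observation operator

We take the candidates $\phi,\psi$ in spaces of $C^2$ functions that contain the trigonometric polynomials.

**Corollary 4.4 (Joint identifiability).** *For the trajectories covered by Theorems 3.6, 4.2, and 4.3,*
$$\mathcal N_\rho=\{(\phi,\psi):\ \phi\text{ is constant and }\psi\text{ has spectrum in }\mathcal Z_\rho\cup\{0\}\}.$$
*Thus $V$ is identifiable up to a constant. The kernel $W$ is identifiable up to a constant if $\mathcal A(\rho_0)=\varnothing$, and in the equality cases of these theorems this condition is also necessary.*

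*Proof.* As in [10], integration by parts shows that $(\phi,\psi)\in\mathcal N_\rho$ if and only if
$$\widehat\phi(k)+\widehat\psi(k)\widehat\rho_t(k)=0\qquad\text{for all }k\ne0\text{ and }t\in[0,T].$$
For $k\notin\mathcal Z_\rho$, this forces $\widehat\phi(k)=\widehat\psi(k)=0$. For $k\in\mathcal Z_\rho\subset\mathcal A(\rho_0)$, we have $\widehat\rho_t(k)=\widehat\rho_0(k)=0$. Then $\widehat\phi(k)=0$ and $\widehat\psi(k)$ is unconstrained. ∎

**Remark 4.5 (The planar case).** Let $d=2$ and $V=0$. For almost every radial kernel, the gradient trajectory is identifiable if and only if the periods of $\rho_0$ are exactly $2\pi\mathbb Z^2$ and its wallpaper group is none of the four nonsymmorphic groups $pg$, $pmg$, $pgg$, and $p4g$. Example 2.4 has group $pgg$.

## 5 Conclusion

For generic kernels, the Fourier criterion of [10] can be checked before the flow is run, by inspecting the symmetries of the initial density. For radial kernels the obstructions include glide reflections and screw motions as well as translations. Under the same genericity, the external potential never compensates for a change in the interaction, so only interaction modes can be lost.

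Several questions remain open. When $V$ breaks a symmetry of $\rho_0$, we have proved only the two inclusions of Theorem 4.2. For Hamiltonian flows, we have proved the converse of Proposition 2.3 for even kernels but not for radial ones. Our theorems also do not decide particular kernels that violate (H), such as those in the experiments of [10], and they give no lower bound on the variation of an excited mode.

## Appendix A. Proofs of the auxiliary results

Norms without a subscript are $L^2$ norms.

### A.1 Proof of Lemma 2.1

(i) Consider the map
$$(\theta,W,\rho)\mapsto\Big(\partial_t\rho-\theta\big[\Delta P(\rho)+\Delta_\rho(V+W*\rho)\big],\ \rho|_{t=0}-\rho_0\Big),$$
defined for $\theta>0$, $W\in X$, and positive $\rho$ in the parabolic Hölder space $C^{5/4,5/2}([0,1]\times\mathbb T^d)$. It is real-analytic with values in $C^{1/4,1/2}\times C^{5/2}$.

Its derivative in $\rho$ is a uniformly parabolic Cauchy problem with a nonlocal term of lower order, so it is invertible by Schauder theory. By the analytic implicit function theorem, the zero $t\mapsto\rho^W_{\theta t}$ depends analytically on $(\theta,W)$. Evaluate it at $t=1$.

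(ii) Let $f$ be the function, and let $X_n$ be the space of kernels with spectrum in the first $n$ shells. For every $W$, the set $W+\bigcup_nX_n$ is dense in $X$. The zero set of $f$ is therefore the union of the Borel sets
$$\{W:\ f(W)=0\text{ and }f|_{W+X_n}\not\equiv0\}.$$
The $n$-th set meets every translate of $X_n$ in a Lebesgue null set. By Fubini's theorem, it has probability zero. ∎

### A.2 Proof of Lemma 3.1

We have
$$\frac d{dt}\int\rho\log\rho=-\int U''(\rho)|\nabla\rho|^2-\sum_{l\ne0}|l|^2w_{[l]}|\widehat\rho(l)|^2 .$$
In the quadratic case, the right-hand side is at most $-(\min\lambda_r)\|\rho-1\|^2$, and $\|\rho-1\|^2\ge\int\rho\log\rho$. In the second case, we drop the sum and use the logarithmic Sobolev inequality. In both cases the entropy decays exponentially.

By Pinsker's inequality, $\|\rho_t-1\|_{L^1}$ decays exponentially too, so $M(t)$ in (2.1) stays bounded. The solution is then bounded in every $C^m$ and converges uniformly to $1$. ∎

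### A.3 Proof of Lemma 3.2

**The expansion.** The function $u=\rho-1$ solves $\partial_tu+Lu=Q(u)$, where $L$ is the Fourier multiplier $\lambda_{[l]}$ and
$$Q(u)=\nabla\cdot\big((P'(1+u)-p_1)\nabla u+u\nabla W*u\big).$$
We have $\langle Lu,u\rangle\ge c\|\nabla u\|^2$ and $|\langle Q(u),u\rangle|\le C\|u\|_\infty\|\nabla u\|^2$. Hence $\|u\|$ decays exponentially.

Write $f=O_*(\Theta)$ if $\|f_t\|_{H^m}=O(e^{-\theta t})$ for all $m$ and all $\theta<\Theta$. All Sobolev norms of $u$ are bounded, so interpolation gives $u=O_*(\delta)$ for some $0<\delta<\min\lambda_r$.

We identify $u_\alpha$ with a trigonometric polynomial, and prove by induction on $\Theta\in\{\delta,2\delta,\dots\}$ that
$$u=\sum_{\alpha\cdot\lambda<\Theta}e^{-(\alpha\cdot\lambda)t}u_\alpha+O_*(\Theta).$$
Suppose that this holds for $\Theta$. Since $Q$ vanishes to second order at $0$, Taylor's formula gives
$$Q(u)=\sum_{|\alpha|\ge2,\ \alpha\cdot\lambda<\Theta+\delta}e^{-(\alpha\cdot\lambda)t}Q_\alpha+O_*(\Theta+\delta).$$
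Here $Q_\alpha$ is the right-hand side of (3.1), and it involves only coefficients already constructed. Subtract from $u$ the terms $e^{-(\alpha\cdot\lambda)t}u_\alpha$ for these $\alpha$. The remainder $v$ satisfies $\partial_tv+Lv=O_*(\Theta+\delta)$.

For the finitely many $l$ with $\lambda_{[l]}<\Theta+\delta$, integration shows that $\widehat v_t(l)=\xi(l)e^{-\lambda_{[l]}t}+O_*(\Theta+\delta)$ for some $\xi(l)$. The remaining part of $v$ is $O_*(\Theta+\delta)$, by Duhamel's formula. This closes the induction. The coefficients are unique because the exponents are distinct, and $\xi(-l)=\overline{\xi(l)}$ because $u$ is real.

**Injectivity.** Let $\rho=1+u$ and $\tilde\rho=1+\tilde u$ have the same amplitudes. Then $v=\rho-\tilde\rho$ decays faster than every exponential. Set
$$\gamma=\int_0^1P'(\tilde\rho+\theta v)\,d\theta,\qquad H_tf=-\nabla\cdot(\gamma\nabla f)-\Delta W*f+C_0f,$$
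with $C_0$ so large that $\langle H_tf,f\rangle\ge c\|f\|_{H^1}^2$. Then
$$\partial_tv=-H_tv+C_0v+h,\qquad h=\nabla\cdot\big(v\nabla\gamma+\tilde u\nabla W*v+v\nabla W*u\big).$$
Moreover, $\|h\|\le Ce^{-ct}\|v\|_{H^1}$ and $\|\partial_t\gamma\|_\infty\le Ce^{-ct}$.

As long as $v\ne0$, the quotient $q=\langle H_tv,v\rangle/\|v\|^2$ satisfies
$$\dot q\,\|v\|^2=\langle\dot H_tv,v\rangle-2\|(H_t-q)v\|^2+2\langle(H_t-q)v,h\rangle\le Ce^{-ct}q\,\|v\|^2 .$$
Thus $q$ is bounded, and so $\frac d{dt}\log\|v\|\ge-C$. If $v_0\ne0$, this gives $\|v_t\|\ge e^{-Ct}\|v_0\|$ for all $t$, a contradiction. ∎

### A.4 Proof of Lemma 3.4

Let $\mathcal M_{\mathbb R}=\{n\in\mathbb R^N:\sum n_is_i=k\}$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^N$. Since $\mathbf e_i-\mathbf e_{i+q}\in\mathcal M_0$, the coordinates $n_1,\dots,n_q$ take arbitrary values on $\mathcal M_{\mathbb R}$. We show that each of (b)–(e) fails only within a proper algebraic subset of $\mathcal M_{\mathbb R}$.

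**Condition (b).** For $J\subset I_N$, let $\partial J$ be the set of $i\le2q$ such that exactly one of $i$ and $i+q$ lies in $J$. The polynomial $|\sum_{j\in J}n_js_j|^2$ is nonconstant in the direction $\mathbf e_i-\mathbf e_{i+q}$ exactly when $i\in\partial J$. Now
$$\partial\{i\}=\{i-q,i\}\cap[1,2q],\qquad\partial I_j=(j-q,j]\cap[1,2q].$$
For the sets occurring in (b), these are nonempty and pairwise distinct, except that $\partial I_{N-1}=\partial\{N\}$. In that case,
$$|l_{N-1}|^2-|n_Ns_N|^2=|k|^2-2n_N\,k\cdot s_N,$$
which is nonzero at points with $n_N=0$. The squared lengths are therefore distinct nonconstant polynomials.

**Condition (c).** If the two sums agree identically, then $c=\mathbf 1_{I_j}-\mathbf 1_J$ is orthogonal to $\mathcal M_0$. Thus $c_i$ depends only on $s_i$, and it changes sign with $s_i$. If $c\neq0$, there are $i>2q$ and $i'\le q$ with $c_i=1$ and $c_{i'}=-1$. This gives $i\le j<i'$, which is absurd.

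**Condition (d).** Fix $s'\in S^N$. If the equation $\sum n_is_i'=k$ does not hold on all of $\mathcal M_{\mathbb R}$, we discard the proper affine subset on which it holds.

Otherwise, every linear relation among the $s_i$ holds among the $s_i'$. Then $s_i'=gs_i$ for a linear map $g$ of $E$ with $gk=k$. If $g$ is the restriction of an element of $\Gamma$, then $g\in G$. If it is not, the set $\{l\in E:gl\in\Gamma l\}$ is a proper quadric when $\Gamma=O(d)$, and a finite union of proper subspaces when $\Gamma$ is finite. We discard its preimage under the surjective affine map $l_q:\mathcal M_{\mathbb R}\to E$.

**Condition (e).** Let $j\ge4$. Moving along $\mathbf e_1+\mathbf e_3\in\mathcal M_0$ changes $\sum_{i<j}n_i$ and fixes $l_{j-1}$ and $l_j$. So $\omega_j\equiv0$ would force $l_j\cdot l_{j-1}\equiv0$ and $l_j\cdot s_j\equiv0$. These imply $l_j\equiv0$, which is false.

For $j=2,3$, set $n_i=0$ for $i<j-1$. Then
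$$\omega_j=(n_{j-1}s_{j-1}+n_js_j)\cdot\Big(\frac{s_{j-1}}{|s_{j-1}|^2}+\frac{s_j}{|s_j|^2}\Big),$$
which is not identically zero because $s_j\ne-s_{j-1}$.

**Choice of $n$.** There is thus a nonzero polynomial $f$ on $\mathcal M_{\mathbb R}$ such that (b)–(e) hold at all points of $n+D$ whenever $f(n)\ne0$. Using a basis of $\mathcal M_0$ as coordinates, take a box in $\mathcal M$ whose sides exceed $\deg f$.

Since $S=-S$, the vector $(1,\dots,1)$ belongs to $\mathcal M_0$. After we translate the box by a large multiple of this vector, (a) holds on $n+D$ for every $n$ in the box. The polynomial $f$ cannot vanish on the whole box, which proves the lemma. ∎

### A.5 Proof of Lemma 4.1

Let $m=d+1$ and $0<\varepsilon\le1$. Define $K\in X$ by $\widehat K(l)=(1+\varepsilon|l|^{4m})^{-1}$ for $l\neq0$. For $\sigma\ge1$, put $W=\sigma(K+W_1)$ and $\rho_t=\rho^W_{t/\sigma}$. By (2.1), for $t\in[0,1]$ the values of $\rho_t$ lie in a compact subset of $(0,\infty)$ that depends on $\varepsilon$ but not on $\sigma$.

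Set $v=\rho-\bar\rho$ and $\varphi=K*v$, so that $v=\varphi+\varepsilon\Delta^{2m}\varphi$. Then
$$\partial_tv=\nabla\cdot(\rho\nabla\varphi+vb+\rho e)+\sigma^{-1}\big(\Delta P(\rho)+\Delta_\rho V\big),$$
where
$$b=\nabla(\bar\rho+W_1*\bar\rho),\qquad e=\nabla(K*\bar\rho-\bar\rho)+\nabla W_1*v .$$
Since $\bar\rho$ and $W_1$ are smooth, $\|e\|_\infty\le C(\varepsilon+\|\varphi\|)$. Here and below, $C$ is independent of $\varepsilon$ and $\sigma$.

The modulated energy
$$\mathcal E=\frac12\int v\varphi=\frac12\|\varphi\|^2+\frac\varepsilon2\|\Delta^m\varphi\|^2$$
satisfies
$$\dot{\mathcal E}\le-\int\rho|\nabla\varphi|^2-\int\rho\,e\cdot\nabla\varphi-\int v\,b\cdot\nabla\varphi+\frac{C_\varepsilon}\sigma,$$
where we used $\|\varphi\|_{C^2}\le2\|K\|_{C^2}$. The first two terms add up to at most $\frac14\|e\|_\infty^2$. For the third, integration by parts gives
$$\Big|\int v\,b\cdot\nabla\varphi\Big|=\Big|\int\varphi\,b\cdot\nabla\varphi+\varepsilon\int\Delta^m\varphi\ \Delta^m(b\cdot\nabla\varphi)\Big|\le C\big(\|\varphi\|^2+\varepsilon\|\varphi\|_{H^{2m}}^2\big)\le C\mathcal E .$$

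Since $\mathcal E(0)=0$, Grönwall's inequality yields $\mathcal E\le C\varepsilon^2+C_\varepsilon/\sigma$ on $[0,1]$. Finally, $|\widehat v(k)|^2\le2(1+\varepsilon|k|^{4m})\mathcal E$. It remains to take $\varepsilon_j\to0$ and $\sigma_j\ge 1+jC_{\varepsilon_j}$. ∎

## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.

[2] S. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A* 115, 1990.

[3] A. Bienenstock and P. P. Ewald. Symmetry of Fourier space. *Acta Cryst.* 15, 1962.

[4] A. Castre and R. Nickl. On gradient stability in nonlinear PDE models and inference in interacting particle systems. arXiv:2601.10326.

[5] S.-N. Chow, W. Li, and H. Zhou. Wasserstein Hamiltonian flows. *J. Differential Equations* 268, 2020.

[6] C. Foias and J.-C. Saut. Linearization and normal form of the Navier–Stokes equations with potential forces. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 4, 1987.

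[7] Y. Gao, Q. Lang, and F. Lu. Self-test loss functions for learning weak-form operators and gradient flows. arXiv:2412.03506.

[8] V. Guan et al. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.

[9] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770.

[10] J. Hu, J.-P. Ortega, and D. Yin. A kernel method for the learning of Wasserstein geometric flows. arXiv:2511.06655.

[11] R. Joly. Observation and inverse problems in coupled cell networks. *Nonlinearity* 25, 2012.

[12] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society, 1968.

[13] Q. Lang and F. Lu. Identifiability of interaction kernels in mean-field equations of interacting particles. *Found. Data Sci.* 5, 2023.

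[14] A. Laurindo Monteiro and R. I. Oliveira. Nonparametric inference on Fokker-Plank and McKean-Vlasov models. arXiv:2606.14514.

[15] P.-L. Lions and S. Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *C. R. Acad. Sci. Paris Sér. I* 332, 2001.

[16] N. D. Mermin. The space groups of icosahedral quasicrystals and cubic, orthorhombic, monoclinic, and triclinic crystals. *Rev. Mod. Phys.* 64, 1992.

[17] R. Nickl, G. A. Pavliotis, and K. Ray. Bayesian nonparametric inference in McKean–Vlasov models. arXiv:2404.16742.

[18] S. Serfaty. Mean field limit for Coulomb-type flows. *Duke Math. J.* 169, 2020.

[19] P. Yu and Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.
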